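# Fiducial deconvolution of nearly continuous data: a sharp consistency threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized fiducial distribution of Cui and Hannig (2020) for nonparametric $g$-modeling is studied when $n$ observations lie on a grid of mesh $h\to0$. We identify its limit for every value of $c=\lim nh\in[0,\infty]$. For rounded location families and for negative binomial counts, it is consistent if and only if $nh\to\infty$. Recording the data too precisely therefore makes the method fail. In a location family, the limit at $c=0$ is the mixing distribution convolved twice with the noise, and the limit at $0<c<\infty$ solves an explicit penalized likelihood problem. For Laplace noise, we show that the worst-case $L^1$ risk has exact order $h+(nh)^{-1/8}$. The best choice of rounding then gives $n^{-1/9}$, whereas $n^{-1/5}$ is attainable by other methods.

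**Keywords:** Fiducial inference, Nonparametric deconvolution, Rounded data, Consistency, Interval orders

## 1 Introduction

Cui and Hannig (2020) gave a fiducial solution to the following problem of Efron (2016). Latent values $\Theta_1,\dots,\Theta_n$ are drawn from an unknown distribution function $F$, each is observed through a known noise mechanism, and $F$ is to be recovered. Their generalized fiducial distribution (GFD) is defined for discrete observations. Since every recorded measurement is discrete, it also applies to, say, normal observations kept to several decimals. One expects extra decimals to be harmless. In this paper we ask how many can be kept before the GFD stops deconvolving.

The question arises from a particular feature of their construction. Each observation proposes a random interval for its own $\Theta_i$, and the proposals interact only when intervals overlap. If $Y_i=\Theta_i+Z_i$ is observed exactly, the intervals shrink to independent points $Y_i-Z_i^\star$, where $Z_i^\star$ is a fresh copy of the noise. The noise has then been added a second time. Any ability of the GFD to remove noise must come from the coarseness of the data.

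Generalized fiducial inference develops the argument of Fisher (1930); see Hannig et al. (2016) for a review. In regular parametric models, letting the rounding vanish is a standard way to define the GFD (Hannig, 2013). The Bernstein–von Mises theorem of Cui and Hannig (2020) concerns binomial data with many more than $n^4$ trials per observation, and that of Cui, Hannig and Kosorok (2024) concerns censoring intervals of length $o(n^{-2})$. In both regimes the noise is asymptotically negligible. Cui and Hannig (2020) list the normal model as a future extension. We know of no earlier analysis in which the noise persists while the grid is refined.

The normalizing constant of the GFD is the expected number of linear extensions of a random interval order. Nicolay (2026) and Loots (2026) found exponential growth rates for such counts when the intervals are drawn from a fixed law, and Loots related the almost sure rate to nonparametric maximum likelihood. The transition studied here occurs for intervals of length comparable to $1/n$, which those results do not cover.

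We prove that the limit of the GFD is determined by $c=\lim nh$, and we compute it. In our two main examples it differs from $F$ for every finite $c$ and every admissible $F$, and the fiducial intervals shrink around the wrong curve. Continuous data can thus be handled by deliberate rounding with $h\to0$ and $nh\to\infty$. For Laplace noise we determine the exact cost of this remedy.

Section 2 recalls the GFD and represents it as a random finite mixture. Section 3 states the limit theorems, and Section 4 discusses open questions. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Data generating equation

For $\theta\in\mathbb R$, let $G(\cdot,\theta)$ be a distribution function on the integers with mass function $g(\cdot,\theta)$. Assume that $G$ is continuous and non-increasing in $\theta$. The data are
$$X_i=G^{-1}(U_i,\Theta_i),\qquad \Theta_i=F^{-1}(W_i),\qquad i=1,\dots,n,$$
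with independent uniform $U_i,W_i$. Their mass function is $q_F(x)=\int g(x,\theta)\,dF(\theta)$.

Put $G^*(x,u)=\sup\{\theta:G(x,\theta)\ge u\}\in[-\infty,\infty]$. Given data $\boldsymbol x$, take new independent uniform variables $U_i^\star,W_i^\star$, and set $L_i=G^*(x_i-1,U_i^\star)$ and $R_i=G^*(x_i,U_i^\star)$. Then
$$\operatorname{pr}(R_i\ge\theta)=G(x_i,\theta),\qquad \operatorname{pr}(L_i<\theta\le R_i)=g(x_i,\theta).\tag{1}$$
The GFD of Cui and Hannig (2020) is obtained by conditioning on
$$\mathcal C=\{W_i^\star<W_j^\star\text{ for all }i,j\text{ such that }R_i\le L_j\}.$$
We write $\operatorname{pr}^*$ and $E^*$ for the conditional probability and expectation. The fiducial bounds are
$$F^L(\theta)=\max\{W_i^\star:R_i\le\theta\},\qquad F^U(\theta)=\min\{W_i^\star:L_i>\theta\},$$
with $\max\emptyset=0$ and $\min\emptyset=1$. The fiducial point estimate and the limits of the conservative and mixture confidence intervals are quantiles of the laws of $F^L(\theta)$ and $F^U(\theta)$, or of their equal mixture.

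Let $\mathcal Z(\boldsymbol x)=n!\operatorname{pr}(\mathcal C)$. The event $\{F(L_i)<W_i^\star\le F(R_i)\text{ for all }i\}$ implies $\mathcal C$, so
$$\mathcal Z(\boldsymbol x)\ge n!\prod_{i=1}^n q_F(x_i).\tag{2}$$

### 2.2 A mixture representation of the GFD

Call an integer $x$ *regular* if $g(x,\cdot)>0$ and both $1-G(x,\cdot)$ and $1-G(x-1,\cdot)$ are absolutely continuous distribution functions. For such $x$, let $\gamma(x,\theta)=-\partial_\theta G(x,\theta)$, which is Fisher's fiducial density for one observation. We write $g_j=g(x_j,\cdot)$ and $\mu(\xi)=\int\xi\,d\mu$.

**Theorem 2.1.** *Suppose that $x_1,\dots,x_n$ are regular. Under the GFD one can write*
$$F^L(\theta)=\frac{\mu(-\infty,\theta]}{T},\qquad \mu=\sum_{i\in S}t_i\delta_{\theta_i},\qquad T=t_0+\mu(\mathbb R),$$
*where $S\subset\{1,\dots,n\}$ and $(\theta_i,t_i)_{i\in S}\in\{\mathbb R\times(0,\infty)\}^S$ have joint density*
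$$\frac1{\mathcal Z(\boldsymbol x)}\prod_{i\in S}\gamma(x_i,\theta_i)e^{-t_i}\prod_{j\notin S}\mu(g_j).\tag{3}$$
*Here $t_0$ is an independent standard exponential variable, and $T\sim\mathrm{Gamma}(n+1,1)$.*

The observations in $S$ place atoms according to their own fiducial densities. The others enter through the usual mixture likelihood. When $g$ is of order $h$, each factor $\mu(g_j)$ is of order $nh$, so $nh$ decides which role prevails.

**Remark 1.** The proof cuts a linear extension at its successive minima. For deterministic intervals, this idea appears in the marked configurations of Vandal (1998) and in Theorem 3.1 of Loots (2026), who also uses gamma variables. Proposition 5 of Nicolay (2026) uses it for intervals with uniform endpoints. Formula (3) applies it to the random intervals in (1).

### 2.3 Two nearly continuous models

**Example 1 (rounded location family).** Let $X_i=\lceil(\Theta_i+Z_i)/h\rceil$. The noise has distribution function $\Phi$ and a positive Lipschitz density $\phi$ whose Fourier transform has no zeros. Normal, Laplace, logistic and Cauchy noise all qualify. Here $G(x,\theta)=\Phi(hx-\theta)$, and $F$ is arbitrary.

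**Example 2 (overdispersed counts).** Given $\Theta_i=\theta$, let $X_i$ be negative binomial with known size $r>1$ and mean $re^\theta/h$. Assume that $Ee^{-\Theta_1}<\infty$. Such counts are common in gene expression analysis, where $1/h$ plays the role of sequencing depth. No rounding is involved.

## 3 Theoretical results

From now on $G$ depends on $h$, while $F$ is fixed.

**Assumption 1.** There are an open interval $\mathcal Y$ and positive continuous functions $k,\psi$ on $\mathcal Y\times\mathbb R$ with the following properties.

(a) The functions $k(\cdot,\theta)$ and $\psi(y,\cdot)$ are probability densities, and $k(y,\cdot)$ vanishes at $\pm\infty$.

(b) Whenever $h\to0$ and $hx\to y\in\mathcal Y$, the integer $x$ is eventually regular, and
$$\|h^{-1}g(x,\cdot)-k(y,\cdot)\|_\infty\to0,\qquad\|\gamma(x,\cdot)-\psi(y,\cdot)\|_1\to0.$$

(c) No distribution other than $F$ yields the mixture density $p(y)=\int k(y,\theta)\,dF(\theta)$.

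(d) The supremum and the Lipschitz constant of $k(y,\cdot)$ are at most $B(y)$, where $\int B\,dP<\infty$ and $P$ is the law with density $p$.

Lemma 4 verifies this assumption in both examples.

For $0\le c<\infty$ and $v:\mathcal Y\to(0,1]$, define
$$z(\theta)=c\int k(y,\theta)v(y)\,dP(y),\qquad m(\theta)=\int\psi(y,\theta)v(y)\,dP(y),\qquad f=\frac m{(1-z)^2}.\tag{4}$$
We seek $v$ such that $\sup z<1$ and
$$\frac1v=\alpha+\beta,\qquad\alpha(y)=\int\frac{\psi(y,\theta)}{1-z(\theta)}\,d\theta,\qquad\beta(y)=c\int k(y,\theta)f(\theta)\,d\theta.\tag{5}$$

**Theorem 3.1.** *Suppose that Assumption 1 holds. For each $c<\infty$, the system (4)–(5) has a solution, and all solutions give the same positive probability density $f$. Let $H_c$ be its distribution function, and put $H_\infty=F$. If $n\to\infty$, $h\to0$ and $nh\to c\in[0,\infty]$, then*
$$\operatorname{pr}^*\{|F^L(\theta)-H_c(\theta)|+|F^U(\theta)-H_c(\theta)|>\eta\}\to0\tag{6}$$
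*in probability, for every $\eta>0$ and every continuity point $\theta$ of $H_c$.*

The probability in (6) is fiducial, and its convergence refers to the sampling distribution of the data. Both bounds have the same limit, so the conclusion holds for any rule that selects a distribution function between them.

The next theorem shows that the limit cannot be correct by accident. Its hypothesis says that the one-observation fiducial density is a flat-prior posterior, as in Lindley (1958). This holds in both examples.

**Theorem 3.2.** *Suppose that Assumption 1 holds and that $\psi(y,\theta)=\ell(y)k(y,\theta)$ for some function $\ell$. Then $H_c\ne F$ for every $c<\infty$.*

*In Example 1, $H_0$ is the law of $\Theta+Z-Z'$, where $Z'$ is an independent copy of $Z$. For $0<c<\infty$, the density of $H_c$ is $(a-\sqrt a)/c$, where $a$ is the unique maximizer of*
$$c\int\log(\phi*a)\,dP-\int(\sqrt a-1)^2\,d\theta\tag{7}$$
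*over functions $a\ge0$ with $\sqrt a-1\in L^2(\mathbb R)$.*

Call the GFD *consistent* if (6) holds with $F$ in place of $H_c$. Applying the two theorems along subsequences gives the following.

**Corollary 1.** *In Examples 1 and 2, let $n\to\infty$ and $h\to0$. For each admissible $F$, the GFD is consistent if and only if $nh\to\infty$. If $nh\to c<\infty$, the point estimate and the limits of both confidence intervals converge in probability to $H_c(\theta)$. The coverage then tends to zero at every point of the nonempty set $\{\theta:H_c(\theta)\ne F(\theta)\}$.*

For instance, take standard normal noise, $F=N(0,1)$ and $nh\to0$. The GFD concentrates at $N(0,3)$, and the coverage tends to zero at every $\theta\ne0$. In Example 2, consistency holds exactly when the depth $1/h$ is $o(n)$.

**Remark 2.** The threshold is visible in the data. The expected fraction of observations tied with no other observation is
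$$\sum_xq_F(x)\{1-q_F(x)\}^{n-1}\to\int e^{-cp}\,dP.$$
In the setting of Corollary 1, the GFD is therefore consistent exactly when almost all observations are tied.

Coarser rounding creates ties but discards information. We resolve this tradeoff for Example 1 with $\phi(t)=e^{-|t|}/2$. Define the worst-case risk
$$\mathcal R(n,h)=\sup_F\,E\,E^*\int_0^1|F^L(\theta)-F(\theta)|\,d\theta,$$
where $F$ ranges over all distributions on $[0,1]$.

**Theorem 3.3.** *For Laplace noise, there are absolute constants $C_0,C_1$ such that*
$$C_1^{-1}\{h+(nh)^{-1/8}\}\le\mathcal R(n,h)\le C_1\{h+(nh)^{-1/8}\}$$
*whenever $h\le1$ and $nh\ge C_0$. Moreover, $\inf_{h>0}\mathcal R(n,h)\asymp n^{-1/9}$ as $n\to\infty$, and $h=n^{-1/9}$ attains this order.*

For comparison, Dedecker, Fischer and Michel (2015, Theorem 3.1) construct an estimator from unrounded Laplace data whose expected $L^1$ error is $O(n^{-1/5})$. No choice of rounding makes the GFD contract at that rate.

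## 4 Discussion

We have determined the limit of fiducial deconvolution across the passage from discrete to continuous data. The limits $h\to0$ and $n\to\infty$ do not commute. Deliberate rounding gives a consistent procedure for the normal model, with no condition on $F$. Under Laplace noise, even the best rounding loses a power of $n$ in worst-case risk. Our study is theoretical, and we have not run simulations.

Three questions remain open.

1. Theorem 3.1 gives consistency when $nh\to\infty$, but it does not determine the coverage of the intervals in that regime.
2. The exact risk is obtained only for Laplace noise. It would be useful to know the best rounding for normal noise.
3. Formula (3) suggests a modified GFD in which each atom receives an extra weight proportional to $h$. This prevents the degeneracy as $h\to0$ for fixed $n$. Its large-sample behavior is not studied here.

# Appendix

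## A Proof of Theorem 2.1

Let $\sigma$ list the indices in increasing order of $W_i^\star$. Before conditioning, $\sigma$ is uniform and independent of $\boldsymbol U^\star$ and of the order statistics of $\boldsymbol W^\star$. Write these order statistics as $(e_1+\dots+e_a)/T$, where $e_1,\dots,e_{n+1}$ are independent standard exponentials with sum $T$.

Up to a null set, $\mathcal C$ is the event that $\sigma$ is *admissible*, meaning
$$L_{\sigma(a)}<\min_{b\ge a}R_{\sigma(b)},\qquad a=1,\dots,n.\tag{8}$$
Conditioning on $\mathcal C$ therefore leaves the $e_a$ independent of $(\sigma,\boldsymbol U^\star)$, with unchanged law. Regularity implies that, almost surely, the $R_i$ are finite and distinct and $L_i<R_i$.

Call $\sigma(a)$ a *leader* if $R_{\sigma(a)}<R_{\sigma(b)}$ for all $b>a$. Cut $\sigma$ after each leader, and call the other members of a block the *followers* of its leader. Within the block led by $i$, the minimum in (8) equals $R_i$. Admissible orders thus correspond bijectively to the following choices:

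- a nonempty set $S$ of leaders;
- an assignment of each $j\notin S$ to a leader $i$ with $L_j<R_i<R_j$;
- an ordering of the followers of each leader.

The inverse map concatenates the blocks in increasing order of $R_i$.

By (1), $\theta_i=R_i$ has density $\gamma(x_i,\cdot)$, and a follower $j$ of $i$ independently contributes the probability $g_j(\theta_i)$. Let $t_i$ be the sum of the $e_a$ over the block of $i$, and let $t_0=e_{n+1}$. If $i$ has $l$ followers, then $t_i$ has density $t^le^{-t}/l!$. The $l!$ orderings of the followers cancel the denominator. Summing over assignments then produces the factor $\sum_{i\in S}t_ig_j(\theta_i)=\mu(g_j)$ for each $j\notin S$. This proves (3).

Finally, the last index in $\sigma$ with $R_i\le\theta$, if there is one, is a leader. Hence $F^L(\theta)=\mu(-\infty,\theta]/T$. $\square$

We will repeatedly use the consequence
$$\Big|\int\xi\,dF^L-\frac{\mu(\xi)}n\Big|\le\Big|\frac Tn-1\Big|\qquad\text{for }|\xi|\le1.\tag{9}$$
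It remains valid, with the same divisor $n$, when $F^L$, $\mu$ and $T$ are computed from a subsample.

## B Lemmas

A subscript $A\subset\{1,\dots,n\}$ indicates that only the observations indexed by $A$ are used. The first lemma lets us discard extreme observations.

**Lemma 1.** *On $\mathcal C$, we have $F_A^L\le F^L\le F^U\le F_A^U$. Every event $\mathcal E$ determined by $(U_i^\star,W_i^\star)_{i\in A}$ satisfies*
$$\operatorname{pr}^*(\mathcal E)\le\binom n{|A|}\operatorname{pr}_A^*(\mathcal E).$$

*Proof.* The first claim follows from the definitions.

The description (8) of $\mathcal C$ does not require regularity, and $\mathcal Z$ is the expected number of admissible orders. An order is admissible exactly when one can choose points in the intervals $(L_i,R_i]$ that are non-decreasing along it. Given admissible orders of $A$ and $A^c$, choose such points and merge the two lists. The result is an admissible order from which both lists can be recovered. By independence, $\mathcal Z\ge\mathcal Z_A\mathcal Z_{A^c}$, that is,
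$$\binom n{|A|}\operatorname{pr}(\mathcal C)\ge\operatorname{pr}(\mathcal C_A)\operatorname{pr}(\mathcal C_{A^c}).$$
Combine this with $\operatorname{pr}(\mathcal E\cap\mathcal C)\le\operatorname{pr}(\mathcal E\cap\mathcal C_A)\operatorname{pr}(\mathcal C_{A^c})$. $\square$

The next lemma plays the role that exponential moment inequalities play for Bayesian posteriors (Zhang, 2006).

**Lemma 2.** *Let $w\ge0$ vanish off the regular integers, and put $z_w=\sum_xw(x)g(x,\cdot)$ and $m_w=\sum_xw(x)\gamma(x,\cdot)$. If $\xi$ is bounded and measurable and $z_w+\xi<1$, then*
$$\sum_{\boldsymbol x\in\mathbb Z^n}\frac{\mathcal Z(\boldsymbol x)}{n!}\,E^*e^{\mu(\xi)}\prod_{i=1}^nw(x_i)\le\exp\int\frac{m_w}{1-z_w-\xi}\,d\theta.$$

*Proof.* By (3), the left side equals
$$\sum_{l=1}^n\frac1{l!}\int\frac{\mu(z_w)^{n-l}}{(n-l)!}\prod_{i=1}^lm_w(\theta_i)e^{-t_i\{1-\xi(\theta_i)\}}\,d\theta_i\,dt_i.$$
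Bound $\mu(z_w)^{n-l}/(n-l)!$ by $e^{\mu(z_w)}$, integrate over the $t_i$, and sum over $l$. $\square$

**Lemma 3.** *Under Assumption 1, the system (4)–(5) has a solution for each $c<\infty$. For any solution, $f$ is a positive probability density, $v$ is continuous, and $\int|\log v|\,dP<\infty$.*

*Proof.* Minimize
$$\mathcal J(v)=\int\frac m{1-z}\,d\theta-\int\log v\,dP$$
over $\{v\in L^2(P):0\le v\le1,\ z\le1\}$, with $\mathcal J(v)=\infty$ unless $v>0$ almost everywhere. By (d), $\mathcal J$ is finite at a small positive constant.

For each $\theta$, the value $z(\theta)$ is weakly continuous in $v$ on $\{0\le v\le1\}$, so the feasible set is weakly compact. Both $m(\theta)$ and $-\int\log v\,dP$ are convex and lower semicontinuous in $v$, hence weakly lower semicontinuous. By Fatou's lemma, so is $\mathcal J$. A minimizer $v$ therefore exists.

At this minimizer, $m$ is positive and lower semicontinuous in $\theta$, so it is locally bounded away from zero. By (a) and (d), $z$ is Lipschitz and vanishes at infinity. If $\sup z=1$, then $1-z(\theta)\le C|\theta-\theta_0|$ for some $\theta_0$, which forces $\mathcal J(v)=\infty$. Hence $\sup z<1$.

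For bounded $u$, the derivative of $\mathcal J\{v(1+tu)\}$ at $t=0$ is
$$\int u\{v(\alpha+\beta)-1\}\,dP.$$
All directions $u\le0$ are feasible, as are directions $u\ge0$ supported on $\{v\le1-\epsilon\}$. Thus $v(\alpha+\beta)\le1$ almost everywhere, with equality on $\{v<1\}$. Since $\alpha\ge1$, equality also holds on $\{v=1\}$. Changing $v$ on a null set gives (5).

For any solution,
$$\int f=\int\frac m{1-z}+\int zf=\int v(\alpha+\beta)\,dP=1.\tag{10}$$
Condition (b) implies that $y\mapsto k(y,\cdot)$ is continuous in the supremum norm and that $y\mapsto\psi(y,\cdot)$ is continuous in $L^1$. It also implies that the convergences in (b) are uniform on compact subsets of $\mathcal Y$. In particular, $\alpha$, $\beta$ and $v$ are continuous. Finally, $1\le1/v\le(1-\sup z)^{-1}+cB$, so $\log v$ is integrable. $\square$

**Lemma 4.** *Examples 1 and 2 satisfy Assumption 1, with $\psi=k$ and $\psi=yk$, respectively.*

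*Proof.* In Example 1, take $\mathcal Y=\mathbb R$ and $k=\psi=\phi(y-\theta)$. A Lipschitz density is bounded and vanishes at infinity. This gives (a) and (d). Condition (b) follows from the Lipschitz property and continuity of translation in $L^1$. Fourier transformation gives (c).

In Example 2,
$$\frac{g(x,\theta)}h=\frac{\Gamma(x+r)h^{r-1}}{\Gamma(r)\,x!}\,\frac{e^{-r\theta}}{(1+he^{-\theta})^{x+r}},\qquad\gamma(x,\theta)=\frac{(x+r)g(x,\theta)}{1+he^{-\theta}},$$
and every $x\ge1$ is regular. Take $\mathcal Y=(0,\infty)$ and $k(y,\theta)=y^{-1}\phi_r(\log y-\theta)$, where $\phi_r(t)=\exp(rt-e^t)/\Gamma(r)$.

The convergence $g/h\to k$ is locally uniform in $\theta$. It is uniform because these functions are unimodal in $\theta$ and the limit vanishes at infinity. Also $\gamma\to yk$ pointwise, hence in $L^1$ by Scheffé's lemma. The Fourier transform of $\phi_r$ is $\Gamma(r+it)/\Gamma(r)\ne0$, which gives (c). Condition (d) holds with $B(y)=C/y$, since $\int y^{-1}dP=Ee^{-\Theta_1}/(r-1)$. $\square$

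## C Proof of Theorem 3.1

Put $y_i=hX_i$. By Assumption 1(b), the empirical law of the $y_i$ converges weakly to $P$ in probability. For a compact interval $I\subset\mathcal Y$, let $A=\{i:y_i\in I\}$. For large $n$, all observations indexed by $A$ are regular. When $c<\infty$, fix any solution of (4)–(5) and use it to define $H_c$.

We prove the following claim. For each continuity point $\theta$ of $H_c$ and each $\eta\in(0,1)$, there is $\kappa>0$ such that, for all sufficiently large $I$,
$$\operatorname{pr}_A^*\{|F_A^L(\theta)-H_c(\theta)|>\eta\}\le e^{-\kappa n}\tag{11}$$
with probability tending to one. The constant $\kappa$ does not depend on $I$.

The claim implies the theorem as follows. Reflect $(x,y,\theta,U^\star,W^\star)$ to $(-x,-y,-\theta,1-U^\star,1-W^\star)$. This preserves Assumption 1 and the system (4)–(5). Almost surely it replaces $R_i$ by $-L_i$, so (11) also holds for $F_A^U$. Choose $P(I)$ so close to one that $\binom n{|A|}\le e^{\kappa n/2}$ with probability tending to one. Lemma 1 now gives (6). Since the solution was arbitrary, (6) also proves the uniqueness of $f$.

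In both cases below we use one more fact. Under $\operatorname{pr}_A^*$, $T$ is $\mathrm{Gamma}(|A|+1,1)$. If $P(I)>1-\epsilon/2$, then with probability tending to one,
$$\operatorname{pr}_A^*(|T/n-1|>\epsilon)\le e^{-\kappa(\epsilon)n},\tag{12}$$
where $\kappa(\epsilon)>0$ does not depend on $I$.

### C.1 The case $c<\infty$

By the subsequence characterization of convergence in probability, it suffices to treat deterministic data whose empirical laws converge weakly to $P$. Choose $\delta>0$ with $z\le1-2\delta$, and let $\xi$ be measurable with $|\xi|\le\delta$.

*Step 1: an upper bound for $\mathcal Z_AE_A^*e^{\mu(\xi)}$.* Partition $I$ into finitely many intervals $I_l$, and choose $\bar y_l\in I_l$. Let $n_l$ be the number of $y_i$ in $I_l$, and put
$$\lambda_l=n_lv(\bar y_l),\qquad\bar g_l=\max_{y_i\in I_l}g_i.$$
Fix $0<\epsilon<\delta/2$. If the partition is fine and $n$ is large, Assumption 1(b) and $nh\to c$ give $\sum_l\lambda_l\bar g_l\le z+\epsilon$. Set
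$$a_l=\max_{y_i\in I_l}\int\frac{\gamma(x_i,\theta)}{1-z-\epsilon-\xi}\,d\theta.$$
If $S$ contains $s$ of the observations in $I_l$, the inequality $t^j\le j!\,e^t$ gives
$$\prod_{j\notin S,\ y_j\in I_l}\mu(g_j)\le(n_l-s)!\,\lambda_l^{s-n_l}e^{\lambda_l\mu(\bar g_l)}.$$
Insert this into (3) and integrate:
$$\mathcal Z_AE_A^*e^{\mu(\xi)}\le\prod_l\sum_{s=0}^{n_l}\binom{n_l}s(n_l-s)!\,\lambda_l^{s-n_l}a_l^s\le\prod_l\frac{n_l!}{\lambda_l^{n_l}}e^{\lambda_la_l}.$$
Apply Stirling's formula and let $n\to\infty$. Then refine the partition and let $\epsilon\to0$. This yields
$$\limsup_n\frac1n\log\{\mathcal Z_AE_A^*e^{\mu(\xi)}\}\le-\int_I(1+\log v)\,dP+\int\frac m{1-z-\xi}\,d\theta.\tag{13}$$

*Step 2: a lower bound for $\mathcal Z_A$.* Define
$$f_I=\frac{\int_I\psi(y,\cdot)v(y)\,dP(y)}{(1-z)^2},\qquad\beta_I(y)=c\int k(y,\theta)f_I(\theta)\,d\theta,\qquad v_I=\frac1{\alpha+\beta_I}.$$
Then $v\le v_I\le1$. Let $\tilde f_I\ge f_I$ be defined like $f_I$, with $v_I$ in place of $v$. For $i\in A$, put
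$$D_i=\int\frac{\gamma(x_i,\theta)}{1-z(\theta)}\,d\theta+\beta_I(y_i).$$
Uniformly in $i\in A$, we have $D_i=1/v_I(y_i)+o(1)$.

Define a law $Q$ under which the indices $i\in A$ act independently. Index $i$ stays outside $S$ with probability $\beta_I(y_i)/D_i$. It joins $S$ with $(\theta_i,t_i)$ distributed according to the sub-probability density
$$D_i^{-1}\gamma(x_i,\theta)e^{-t\{1-z(\theta)\}}.$$
By (3),
$$\mathcal Z_A\ge\Big(\prod_{i\in A}D_i\Big)E_Q\Big[e^{-\mu(z)}\prod_{j\in A\setminus S}\frac{\mu(g_j)}{\beta_I(y_j)}\Big].\tag{14}$$
When $c=0$, the last product is empty $Q$-almost surely.

For bounded measurable $\zeta$, the variable $\mu(\zeta)$ is a sum of independent terms with uniformly bounded variances. Computing its mean shows that $\mu(\zeta)/n\to\int\zeta\tilde f_I$ in $Q$-probability. This holds for $\zeta=1$, and hence uniformly over the set $\{k(y,\cdot):y\in I\}$, which is compact in the supremum norm. Uniformly in $j\in A$, it follows that
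$$\mu(g_j)=c\int k(y_j,\theta)\tilde f_I(\theta)\,d\theta+o_Q(1)\ge\beta_I(y_j)+o_Q(1).$$
For $c>0$, the function $\beta_I$ is bounded away from zero on $I$. Thus the bracket in (14) is at least $\exp\{-n\int z\tilde f_I-o(n)\}$ with $Q$-probability tending to one. Therefore
$$\liminf_n\frac1n\log\mathcal Z_A\ge-\int_I\log v_I\,dP-\int z\tilde f_I.\tag{15}$$
As $I\uparrow\mathcal Y$, we have $v_I\downarrow v$. By dominated convergence, the right side of (15) tends to $-\int\log v\,dP-\int zf$.

*Step 3: concentration.* Subtract (15) from (13) and use (10). Writing $o_I(1)$ for a term that vanishes as $I\uparrow\mathcal Y$, we obtain
$$\begin{aligned}\limsup_n\frac1n\log E_A^*e^{\mu(\xi)}&\le\int\Big(\frac m{1-z-\xi}-\frac m{1-z}\Big)+o_I(1)\\&=\int f\xi+\int\frac{f\xi^2}{1-z-\xi}+o_I(1)\\&\le\int f\xi+\frac{\|\xi\|_\infty^2}\delta+o_I(1).\end{aligned}$$
Take $\xi=\pm(\delta\eta/4)1_{(-\infty,\theta]}$. Markov's inequality gives
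$$\limsup_n\frac1n\log\operatorname{pr}_A^*\Big\{\Big|\frac{\mu(-\infty,\theta]}n-H_c(\theta)\Big|>\frac\eta2\Big\}\le-\frac{\delta\eta^2}{16}+o_I(1).$$
Together with (9) and (12), this proves (11).

### C.2 The case $c=\infty$

Let $\chi$ be continuous with support in $I$ and $|\chi|\le1$. The function $K\chi=\int\chi(y)k(y,\cdot)\,dy$ is continuous, is bounded by one, and vanishes at infinity. It is the uniform limit of $\sum_x\chi(hx)g(x,\cdot)$.

For $0<s\le1/4$, take
$$w(x)=\{1-s^2-s\chi(hx)\}1\{hx\in I\},\qquad\xi=sK\chi.$$
For large $n$, we have $1-z_w-\xi\ge s^2/2$. Also $\int m_w=O(1/h)=o(n)$, which is where $nh\to\infty$ is used.

Given $A$, the retained observations are independent with mass function $q_F/\pi_n$ on $\{x:hx\in I\}$, where $\pi_n\to P(I)$. Lemma 2 and (2) yield
$$E\Big[E_A^*e^{s\mu(K\chi)}\prod_{i\in A}w(X_i)\,\Big|\,A\Big]\le\pi_n^{-n}e^{o(n)}.$$
For $i\in A$, we have $\log w(X_i)\ge-s\chi(y_i)-3s^2$. By Markov's inequality and the law of large numbers, with probability tending to one,
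$$\frac1n\log E_A^*e^{s\mu(K\chi)}\le s\int K\chi\,dF+3s^2-\log P(I)+o(1).$$
Apply this to $\pm\chi$ with $s=\epsilon/6$, where $0<\epsilon<1$. With probability tending to one,
$$\operatorname{pr}_A^*\Big\{\Big|\frac{\mu(K\chi)}n-\int K\chi\,dF\Big|>\epsilon\Big\}\le2\exp\Big[-n\Big\{\frac{\epsilon^2}{12}+\log P(I)-o(1)\Big\}\Big].\tag{16}$$

Choose continuous functions $\chi_1,\chi_2,\dots$, bounded by one and compactly supported in $\mathcal Y$, that determine finite measures on $\mathcal Y$. There are $l$ and $\epsilon>0$ such that every sub-probability measure $F'$ satisfying
$$\max_{j\le l}\Big|\int K\chi_j\,d(F'-F)\Big|\le2\epsilon$$
also satisfies $|F'(\theta)-F(\theta)|\le\eta$. Otherwise, a sequence of counterexamples would have a vague subsequential limit with mixture density $p$. That limit has mass one and equals $F$ by Assumption 1(c). The convergence is then weak, which is a contradiction at the continuity point $\theta$.

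Take $I$ large enough to contain the supports of $\chi_1,\dots,\chi_l$. Equations (9), (12) and (16) prove (11). $\square$

## D Proof of Theorem 3.2

Suppose that $H_c=F$. Then $p=\int k(\cdot,\theta)f(\theta)\,d\theta$, so $\beta=cp$ and $v\alpha=1-cvp$. Consider the positive integrable functions
$$M_1(y,\theta)=\frac{v(y)p(y)\psi(y,\theta)}{1-z(\theta)},\qquad M_2(y,\theta)=v(y)\alpha(y)k(y,\theta)f(\theta).$$
Both have $y$-marginal $v\alpha p$. Both have $\theta$-marginal $f(1-z)$, because
$$\frac m{1-z}=f(1-z),\qquad\int v\alpha k\,dy=\int(1-cvp)k\,dy=1-z.$$
Their ratio is $M_1/M_2=r_1(y)/r_2(\theta)$, where $r_1=p\ell/\alpha$ and $r_2=f(1-z)$.

We now use the uniqueness principle for the Schrödinger system (Beurling, 1960), which has a short proof in this setting. Equality of the marginals gives
$$\iint\{\arctan r_1(y)-\arctan r_2(\theta)\}(M_1-M_2)\,dy\,d\theta=0.$$
The integrand is nonnegative, and it is positive wherever $r_1(y)\ne r_2(\theta)$. Hence $r_2$ is almost everywhere a positive constant on $\mathbb R$. This contradicts $\int r_2\le1$, so $H_c\ne F$.

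Now consider Example 1. If $c=0$, then $z=0$, $v=1$ and $f(\theta)=\int\phi(y-\theta)\,dP(y)$. This is the density of $\Theta+Z-Z'$.

If $c>0$, then $z=cm$ is bounded and integrable. Put $a=(1-z)^{-2}$. Then $\sqrt a-1\in L^2$, and
$$z=1-a^{-1/2},\qquad cf=za=a-\sqrt a,\qquad\frac1v=\phi*(\sqrt a+cf)=\phi*a.$$
For any other feasible $a'$, the inequality $\log t\le t-1$ and (4) give
$$c\int\log\frac{\phi*a'}{\phi*a}\,dP\le\int z(a'-a)\le\int\{(\sqrt{a'}-1)^2-(\sqrt a-1)^2\}.$$
The second inequality is the tangent inequality for the strictly convex function $t\mapsto(\sqrt t-1)^2$, whose derivative at $a$ is $z$. It is strict unless $a'=a$ almost everywhere. Thus $a$ is the unique maximizer of (7). $\square$

## E Proof of Theorem 3.3

Throughout, $C$ denotes an absolute constant. Unless stated otherwise, $h\le1$ and $nh\ge C_0$. Put
$$\rho=(nh)^{-1/2},\qquad M=n\rho=\frac1{h\rho}=\sqrt{n/h}.$$
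Since $\log\phi$ is 1-Lipschitz,
$$e^{-1}\le\frac{h\gamma(x,\theta)}{g(x,\theta)}\le e,\qquad e^{-1}\le\frac{q_{F'}(x)}{q_F(x)}\le e\tag{17}$$
for all distributions $F,F'$ on $[0,1]$. In particular, $m_w\le ez_w/h$ in Lemma 2.

Let $V(x)=1+(hx)^2$, so that $EV(X_1)\le C$. For $\lambda>0$, put $w_\lambda=(1+\lambda V)^{-1}$ and $\zeta=z_{w_\lambda}$. For $\Lambda\ge0$, the function $t\mapsto t/(1-t+\Lambda)$ is convex on $[0,1)$. Jensen's inequality and $\int g(x,\theta)\,d\theta=h$ give
$$\int\frac\zeta{1-\zeta+\Lambda}\,d\theta\le h\sum_x\frac1{\lambda V(x)+\Lambda}\le\frac5{\sqrt{\lambda(\lambda+\Lambda)}}.\tag{18}$$

### E.1 The upper bound

Take $\lambda=\rho$ and $s=\sqrt\rho\le1/2$. For $\chi:\mathbb Z\to[-1,1]$, set
$$\bar\chi=\sum_x\chi(x)g(x,\cdot),\qquad w=(1-s\chi)w_\lambda,\qquad\xi=s\bar\chi.$$
Then $z_w\le3\zeta/2$, and
$$1-z_w-\xi=\sum_x\{1-s\chi(x)\}\{1-w_\lambda(x)\}g(x,\cdot)\ge(1-\zeta)/2.$$
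Also $\log w\ge-s\chi-s^2-\rho V$. Lemma 2, (2) and (18) now give
$$EE^*\exp\Big[s\mu(\bar\chi)-\sum_i\{s\chi(X_i)+s^2+\rho V(X_i)\}\Big]\le e^{15eM}.\tag{19}$$

Let $\epsilon$ be the smallest multiple of $h$ that is at least $(nh)^{-1/8}$, and let $J=\lceil1/\epsilon\rceil$. The points $j\epsilon$, $-2\le j\le J+2$, divide the line into $J+6$ cells, closed on the right. Consider the $2^{J+6}\le e^{CM}$ functions $\chi$ with values $\pm1$ that depend only on the cell containing $hx$. Put
$$\Omega=\max_\chi\int\bar\chi\,d(F^L-F).$$
Sum (19) over these functions and apply Jensen's inequality. Since $M=ns^2$,
$$EE^*\max_\chi\frac1n\Big\{\mu(\bar\chi)-\sum_i\chi(X_i)\Big\}\le Cs.$$
Hoeffding's lemma gives $E\max_\chi\{n^{-1}\sum_i\chi(X_i)-E\chi(X_1)\}\le C\sqrt{M/n}=Cs$. With (9), we conclude that
$$EE^*\Omega\le Cs.\tag{20}$$

It remains to invert the convolution. Let $D=\phi*(F^L-F)$, where $F^L-F$ is the difference of distribution functions. Each $j\epsilon$ is a grid point, so
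$$|D(-2\epsilon)|+\sum_{j=-1}^{J+2}|D(j\epsilon)-D((j-1)\epsilon)|\le\Omega.$$
Direct calculation shows that
$$b(t):=\phi(t)+\frac{2\phi(t)-\phi(t-\epsilon)-\phi(t+\epsilon)}{2\cosh\epsilon-2}=\frac{\sinh\{(\epsilon-|t|)_+\}}{2\cosh\epsilon-2}$$
is a probability density on $[-\epsilon,\epsilon]$. Since $2\cosh\epsilon-2\ge\epsilon^2$ and $\epsilon\le2$,
$$\sum_{j=-1}^{J+1}|b*(F^L-F)(j\epsilon)|\le(J+3)\Omega+2\Omega/\epsilon^2\le C\Omega/\epsilon^2.$$
Any non-decreasing $F'$ satisfies
$$b*F'((j-1)\epsilon)\le F'(\theta)\le b*F'((j+2)\epsilon),\qquad j\epsilon\le\theta\le(j+1)\epsilon.$$
Apply this to $F^L$ and $F$, and sum over $0\le j<J$. The increments of $b*F$ telescope, leaving
$$\int_0^1|F^L-F|\le3\epsilon+C\Omega/\epsilon.$$
By (20), $\mathcal R(n,h)\le C\{h+(nh)^{-1/8}\}$.

### E.2 The lower bound of order $h$

Here $h>0$ is arbitrary. Put $\tau=\min(h,1)/3$ and $\omega=1+2\cosh\tau$, and consider
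$$F_1=\frac{\delta_0+\omega\delta_{2\tau}}{1+\omega},\qquad F_2=\frac{\omega\delta_\tau+\delta_{3\tau}}{1+\omega}.$$
The polynomial $t^3-\omega t^2+\omega t-1$ has roots $1,e^\tau,e^{-\tau}$. Hence $F_1$ and $F_2$ give the same integrals to $1,e^\theta,e^{-\theta}$. On $[0,h]$, every $G(x,\cdot)$ is a linear combination of these three functions. Thus $q_{F_1}=q_{F_2}$.

Since $\int_0^1|F_1-F_2|\ge\tau/5$, the triangle inequality gives
$$\mathcal R(n,h)\ge\min(h,1)/30.\tag{21}$$

### E.3 The lower bound of order $(nh)^{-1/8}$

By (21), we may assume $h\le(nh)^{-1/8}$, so $h$ is small when $C_0$ is large. Now let $J=\lceil C_2(nh)^{1/8}\rceil$ and $\epsilon=1/J$, with $C_2$ a large absolute constant. Let $F$ be uniform on the midpoints of the $J$ equal cells of $[0,1]$. We show that the GFD places a fixed fraction of its mass away from these atoms.

*Step 1: a gain over the likelihood.* We claim that
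$$\Delta:=E\log\frac{\mathcal Z(\boldsymbol X)}{n!\prod_iq_F(X_i)}\ge\frac M5.\tag{22}$$
In (3), keep only the terms with $|S|=l:=\lfloor e^{-2}M\rfloor$ and all $\theta_i\in[0,1]$. On this interval, (17) gives $\gamma(x,\theta)\ge e^{-2}q_F(x)/h$.

Let $E'$ refer to independent uniform $\theta_i$ and standard exponential $t_i$. Under $E'$, the probability measure $\nu=\mu/\mu(\mathbb R)$ is independent of $\mu(\mathbb R)$, and $E'\mu(\mathbb R)^{n-l}=(n-1)!/(l-1)!$. Therefore
$$\frac{\mathcal Z(\boldsymbol X)}{n!\prod_iq_F(X_i)}\ge\frac{(e^2h)^{-l}}{n\,(l-1)!}\sum_{|S|=l}E'\prod_{j\notin S}\frac{q_\nu(X_j)}{q_F(X_j)}.$$
Apply Jensen's inequality to the average over $S$ and to $E'$. Using $\binom nl\ge(n/l)^l$ and $(l-1)!\le l^l$, we obtain
$$\Delta\ge l\log\frac{M^2}{e^2l^2}-\log n-nE'\mathrm{KL}(q_F,q_\nu).\tag{23}$$

The mean of $q_\nu(x)$ under $E'$ is $\bar q(x)=\int_0^1g(x,\theta)\,d\theta$. The expected sum of the squared weights of $\nu$ is $2/(l+1)$. By (17), the variance of $q_\nu(x)$ is thus at most $Cq_F(x)^2/l$.

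The identity $\phi''=\phi-\delta_0$ and the bound $\phi\ge1/(2e)$ on $[-1,1]$ show that $\partial_\theta g(x,\cdot)$ has total variation at most $C\bar q(x)$ on $[0,1]$. The error bound for the midpoint rule then gives $|\bar q-q_F|\le C\epsilon^2q_F$. Hence
$$E'\mathrm{KL}(q_F,q_\nu)\le e\sum_x\frac{E'\{q_\nu(x)-q_F(x)\}^2}{q_F(x)}\le C(\epsilon^4+l^{-1}).$$
Now $n\le M^2$, $n\epsilon^4\le M/C_2^4$ and $n/l\le ChM$. Thus (23) yields
$$\Delta\ge2\lfloor e^{-2}M\rfloor-2\log M-CM(C_2^{-4}+h).$$
Since $2e^{-2}>1/5$ and $M\ge\sqrt{C_0}$, this proves (22) for large $C_2$ and $C_0$.

*Step 2: the gain requires mass away from the atoms.* Write the sum in Lemma 2 as an expectation under $q_F$ and apply Jensen's inequality. With $w=w_\lambda$ and bounded $\xi\le0$, this gives
$$\Delta+nE\log w_\lambda(X_1)+EE^*\mu(\xi)\le\frac eh\int\frac\zeta{1-\zeta-\xi}\,d\theta.\tag{24}$$
Let
$$u(\theta)=\min\{\epsilon^{-1}\operatorname{dist}(\theta,\operatorname{supp}F),\,1/2\}.$$
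For $0<\eta<1/2$, take $\lambda=\eta\rho$ and $\xi=-\eta^{-5}\rho u$.

The set $\{u\le\eta^2\}$ has length $2\eta^2$, and the integrand in (24) is at most $1/\lambda$. On the complement, use (18) with $\Lambda=\eta^{-3}\rho$. The right side of (24) is therefore at most $7e\eta M$. Also $nE\log w_\lambda(X_1)\ge-C\eta M$.

Fix $\eta$ to be a sufficiently small absolute constant. Equations (22) and (24) give $EE^*\mu(u)/n\ge\eta^5/10$. After enlarging $C_0$, (9) gives
$$EE^*\int u\,dF^L\ge\eta^5/20.$$
The function $u$ is $\epsilon^{-1}$-Lipschitz, equals $1/2$ outside $(0,1)$, and satisfies $\int u\,dF=0$. Since $F^L(\infty)\le1$, integration by parts gives
$$\int u\,dF^L\le\int_0^1u'(F-F^L)\le\epsilon^{-1}\int_0^1|F^L-F|.$$
Thus $\mathcal R(n,h)\ge\eta^5\epsilon/20\ge(nh)^{-1/8}/C$. Together with (21), this proves the lower bound.

### E.4 Optimizing the mesh

We have $h+(nh)^{-1/8}\ge n^{-1/9}$ for every $h$, and the left side equals $2n^{-1/9}$ at $h=n^{-1/9}$. For $h>1$, (21) bounds the risk away from zero.

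Finally, any sequence with $n\to\infty$ and $nh<C_0$ has a subsequence along which $nh\to c<\infty$. Take $F=\delta_{1/2}$. By Theorem 3.1 and bounded convergence, its risk along that subsequence tends to $\int_0^1|H_c-F|$, which is positive because $H_c$ is continuous. Hence the risk is bounded away from zero in this range as well. $\square$
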